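# Optimal Hellinger oracle constants for regressogram selection in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a regressogram selected by penalized likelihood can follow the Hellinger oracle in fixed design logistic regression. The success probabilities lie in $[\rho,1-\rho]$, the cells contain at least $\Gamma\log^2 n$ points, and a remainder of order $1/n$, depending on $\rho$, is allowed. For regular partitions we find the best leading constant for every $\rho$. It is an explicit number $Q(\rho)$, equivalent to $\log(1/\rho)$ as $\rho\to0$. AIC attains it, and no penalty that is nondecreasing in the dimension does better, even if it depends on the data and on the true function. For the worst nested collection, the best constant is equivalent to $\sqrt{\log(1/\rho)}$ for deterministic penalties, and to half of this for an ideally calibrated linear penalty. For dyadic partitions it is bounded in $\rho$.

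**AMS MSC:** Primary 62G08, 62J12; Secondary 62C20.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent binary responses observed at the points $x_i=i/n$, with
$$\mathbb E(Y_i)=\pi_{f_0}(x_i)=\frac{\exp f_0(x_i)}{1+\exp f_0(x_i)}.$$
A partition $m$ of the design into $D_m$ intervals yields a maximum likelihood estimator $\hat f_m$ of $f_0$, the regressogram. The partition is commonly chosen by adding a penalty to the negative log-likelihood.

Kwemou, Taupin and Tocquet (2015, Theorem 4.1) analyse this procedure when the success probabilities lie in $[\rho,1-\rho]$. They bound its Hellinger risk by a Kullback–Leibler bias plus the penalty. They then observe that a Hellinger bias would be preferable, and obtain one with a leading constant of about $C_\mu(4+2\log(1/\rho))$, where $C_\mu>2$. Their simulations compare AIC, BIC and two penalties calibrated by the slope heuristics. The comparison is made on regular partitions, through the ratio $C^*$ of the Hellinger risk of the selected estimator to that of the oracle. We ask how large this ratio can be, and whether a better penalty would remove the factor $\log(1/\rho)$.

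Bounds with Hellinger risk and Kullback–Leibler bias go back to Castellan (1999) for histograms; see also Birgé and Rozenholc (2006) and, for segmentation, Cleynen and Lebarbier (2017). For smooth densities the mismatch is asymptotically harmless (Kanazawa, 1993). In logistic regression, Abramovich and Grinshtein (2016) obtain inequalities with the Kullback–Leibler divergence on both sides. Chardon, Pathak and Zhivotovskiy (2026) find the worst-case order of the likelihood ratio statistic, which concerns the stochastic term rather than the bias.

It is well known that maximum likelihood is not robust in Hellinger distance, and that procedures built on tests repair this (Birgé, 2006; Baraud and Birgé, 2009, 2018; Baraud, 2011). The closest lower bound that we know is due to Arlot (2008). In heteroscedastic least squares regression, he shows that penalties depending only on the dimension can lose a constant factor, however they are calibrated. We borrow from that paper, and from Breiman (1992), the idea of examining all the models that a class of penalties is able to select. To our knowledge, the optimal constants below have not been determined before.

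Our results are expressed through the number $Q(\rho)$ defined in (2.2), which satisfies $Q(\rho)\sim\log(1/\rho)$ as $\rho\to0$. They hold for fixed $\rho$, for cells of size at least $\Gamma\log^2n$, and up to a remainder of order $1/n$. They fall into two parts.

First, for regular partitions, the best constant among penalties that are nondecreasing in the dimension is exactly $Q(\rho)$, and AIC attains it. The penalties may depend on the data and on $f_0$, so the lower bound covers the slope heuristics. It has an arithmetic cause: the way in which regular grids approximate the jumps of a step function. Three jumps suffice. The bound even holds, along a subsequence of sample sizes, for a fixed step function whose jump locations are generic in the sense of Baire.

Second, for nested collections the constant drops to about its square root. Among deterministic penalties, the best constant lies between $\sqrt{Q(\rho)}$ and $\sqrt{Q(\rho)}+2$. Here AIC is far from optimal for small $\rho$, and an ideal calibration of a linear penalty gains only a further factor $2$ asymptotically. On dyadic partitions, the constant of AIC is at most $7$ for every $\rho$.

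Section 2 sets the framework. Sections 3 and 4 treat regular and nested partitions. The proofs are in Section 5, and two technical lemmas are proved in Section 6.

## 2. Model and framework

Write $p_i=\pi_{f_0}(x_i)$. For Bernoulli parameters $u,v$, set
$$\mathrm{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v},\qquad h^2(u,v)=\frac{(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2}{2}.$$
For $q,q'\in[0,1]^n$, let $K(q,q')=\sum_i\mathrm{kl}(q_i,q_i')$ and $H(q,q')=\sum_ih^2(q_i,q'_i)$.

Let $\mathcal M$ be a collection of partitions of $\{1,\dots,n\}$ into intervals. Throughout, $\mathcal M$ contains at most one partition of each dimension, as regular and nested collections do. The contrast is
$$\gamma_n(f)=\frac1n\sum_{i=1}^n\big\{\log(1+e^{f(x_i)})-Y_if(x_i)\big\}.$$
Denote by $p_m$ and $\hat p_m$ the vectors obtained by averaging $p$ and $Y$ over the cells of $m$. Their logits are $f_m$ and $\hat f_m$. The second minimizes $\gamma_n$ among functions constant on the cells, infinite values being allowed. The loss and the bias of $m$ are
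$$\ell(m)=\frac1nH(p,\hat p_m),\qquad h^2(f_0,f_m)=\frac1nH(p,p_m).$$
A penalty selects any minimizer
$$\hat m\in\arg\min_{m\in\mathcal M}\{\gamma_n(\hat f_m)+\mathrm{pen}(m)\}.$$
AIC corresponds to $\mathrm{pen}(m)=D_m/n$.

Fix $\rho\in(0,1/2)$ and $\Gamma>0$. We use the following assumptions.

**(A1)** $\rho\le p_i\le1-\rho$ for every $i$.

**(A2)** Every cell of every $m\in\mathcal M$ has at least $\Gamma\log^2n$ points.

**Definition 2.1.** The *oracle constant* of a selection rule, on a given class of collections, is the smallest $C\in[0,\infty]$ with the following property. For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that
$$\mathbb E\,\ell(\hat m)\le(C+\varepsilon)\,\mathbb E\min_{m\in\mathcal M}\ell(m)+\frac{C_\varepsilon}{n}\tag{2.1}$$
for all $n$, all collections in the class and all $f_0$ satisfying (A1).

Up to the remainder, this is the worst-case value of the benchmark $C^*$. The constant $C_\varepsilon$ may depend on $\rho$, $\Gamma$ and the rule.

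Define
$$\kappa_+=\sup\frac{\mathrm{kl}(u,v)}{h^2(u,v)},\qquad\kappa_-=\inf\frac{\mathrm{kl}(u,v)}{h^2(u,v)},\qquad Q=Q(\rho)=\frac{\kappa_+}{\kappa_-},\tag{2.2}$$
where $u\ne v$ range over $[\rho,1-\rho]$. Since $h^2$ is symmetric and $\mathrm{kl}$ is not, $Q>1$.

**Lemma 2.1.** *We have $2\le\kappa_-\le4\le\kappa_+\le4+2\log(1/\rho)$. As $\rho\to0$,*
$$\kappa_-\to2,\qquad\kappa_+\sim2\log(1/\rho),\qquad Q\sim\log(1/\rho).$$
*Moreover, $\mathrm{kl}(u,v)\le5h^2(u,v)$ whenever $u\le3v$ and $1-u\le3(1-v)$.*

The inequalities in the first sentence are classical; see Birgé and Massart (1998).

## 3. Regular partitions

### 3.1. An upper bound for linear penalties

**Theorem 3.1.** *Let $\mathrm{pen}(m)=\lambda D_m/n$ with $\lambda>1/2$, and put $a=8\lambda-4$. On the class of all collections satisfying (A2), the oracle constant is at most*
$$\frac{\max(\kappa_+,a)}{\min(\kappa_-,a)}.$$
*This equals $Q$ when $\kappa_-\le a\le\kappa_+$, and in particular for AIC.*

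The proof also gives (2.1) with $\min_m\{h^2(f_0,f_m)+D_m/(8n)\}$ in place of $\mathbb E\min_m\ell(m)$.

### 3.2. A lower bound for all nondecreasing penalties

For $1\le D\le n$, the regular partition $m_D$ has the cells $\{i:(s-1)/D<i/n\le s/D\}$, $1\le s\le D$. Call $D$ a *record* if
$$\gamma_n(\hat f_{m_D})\le\gamma_n(\hat f_{m_{D'}})\quad\text{for all }D'<D.$$
On a collection $\{m_D:D\le\bar D_n\}$, a penalty that is nondecreasing in $D$ always selects a record, however it was computed. Its loss is therefore at least
$$\ell_{\rm rec}=\min\{\ell(m_D):\ D\le n\text{ is a record}\}.$$
We compare $\ell_{\rm rec}$ with a deliberately generous benchmark:
$$\Lambda_n(f_0)=\min_{D\le\sqrt n}\Big\{\max\big(\mathbb E\,\ell(m_D),\,h^2(f_0,f_{m_D})\big)+\frac{D\log^2n}{n}\Big\},\qquad C_n(f_0)=\frac{\mathbb E\,\ell_{\rm rec}}{\Lambda_n(f_0)}.$$

Let $\Theta=\{t\in\mathbb R^3:0<t_1<t_2<t_3<1\}$. Given four levels $u,v,v',u'$, let $f_t$ be the step function for which $\pi_{f_t}$ takes these values, in this order, on $(0,t_1]$, $(t_1,t_2]$, $(t_2,t_3]$ and $(t_3,1]$.

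**Theorem 3.2.** *For every $\rho\in(0,1/2)$ and $\varepsilon>0$, there are four levels in $[\rho,1-\rho]$ such that:*

*(a) $\displaystyle\liminf_{n\to\infty}\ \sup_{t\in\Theta}C_n(f_t)\ge Q-\varepsilon$;*

*(b) $\displaystyle\limsup_{n\to\infty}C_n(f_t)\ge Q-\varepsilon$ for every $t$ in a dense $G_\delta$ subset of $\Theta$.*

If $\bar D_n\ge\sqrt n$, then $\Lambda_n\ge\mathbb E\min_{D\le\bar D_n}\ell(m_D)+(\log^2n)/n$. Thus $\Lambda_n$ absorbs the remainder in (2.1) for large $n$, and the two theorems give the exact constant.

**Corollary 3.1.** *Consider the collections $\{m_D:D\le\bar D_n\}$, where (A2) holds and $\bar D_n\ge\sqrt n$ for large $n$. Every penalty that is nondecreasing in $D$, possibly depending on the data and on $f_0$, has oracle constant at least $Q(\rho)$. The oracle constant of AIC equals $Q(\rho)$.*

**Remark 3.1.** Theorem 3.2 does not use (A2), so it also covers the choice $\bar D_n=n/\log n$ of Kwemou et al. By the definition of $\Lambda_n$, it also excludes any inequality
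$$\mathbb E\,\ell(\hat m)\le C\min_m\{h^2(f_0,f_m)+\mathrm{pen}(m)\}+O(1/n)$$
with $C<Q$, for nondecreasing penalties of size $O(D_m\log n/n)$. The factor $\log(1/\rho)$ in their bound therefore has the right order.

Their theorem asks for a common refinement with cells of size at least $\Gamma\log^2n$. For $D\le\sqrt n$, this is arranged by moving the endpoints by $O(\log^2n)$ positions. Our proof is unaffected, since it counts points only up to $o(n^{2/5})$.

The loss of the factor $Q$ is due to the likelihood criterion. The next statement adapts the testing method of Baraud (2011) and Baraud and Birgé (2018), and is included for comparison.

**Proposition 3.1.** *There is a selection rule, not depending on $\rho$ or $f_0$, whose oracle constant on the collections satisfying (A2) is bounded by an absolute constant.*

## 4. Nested partitions

### 4.1. The square root of $Q$

A collection is *nested* if, of any two of its partitions, one refines the other. A penalty is *deterministic* if it depends on neither the data nor $f_0$. It may depend in any way on $m$, $\mathcal M$, $n$, $\rho$ and $\Gamma$.

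**Theorem 4.1.** *Consider the class of all nested collections satisfying (A2).*

*(a) Let $\lambda>1/2$ and $a=8\lambda-4$. The oracle constant $C$ of the penalty $\lambda D_m/n$ satisfies*
$$\max\Big(\frac{\kappa_+}a,\frac a{\kappa_-}\Big)\le C\le\max\Big(2+\frac{\kappa_+}a,\ 1+\frac a{\kappa_-}\Big).$$

*(b) Every deterministic penalty has oracle constant at least $\sqrt Q$. The linear penalty with $\lambda^*=\frac12+\frac18\sqrt{\kappa_+\kappa_-}$ has oracle constant at most $\sqrt Q+2$.*

*(c) Every penalty that is a concave function of $D_m$, possibly depending on the data and on $f_0$, has oracle constant at least $(1+\sqrt Q)/2$. There is a linear penalty, with slope depending on $f_0$ and $\mathcal M$, whose oracle constant is at most $(1+\sqrt S)^2$, where $S=\max(1,\sqrt Q/2)$.*

As $\rho\to0$, the constant of AIC is equivalent to $\frac12\log(1/\rho)$. The optimal constants in (b) and (c) are equivalent to $\sqrt{\log(1/\rho)}$ and $\frac12\sqrt{\log(1/\rho)}$.

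For a collection that is both regular and dyadic, the dependence on $\rho$ leaves the leading constant.

**Proposition 4.1.** *On the collections $\{m_1,m_2,m_4,\dots,m_{2^s}\}$ satisfying (A2), the oracle constant of AIC is at most $7$, for every $\rho$.*

### 4.2. Consequences for the slope heuristics

The slope heuristics (Birgé and Massart, 2007; Arlot and Massart, 2009) multiplies a fixed shape by a nonnegative constant computed from the data. Kwemou et al. use the two shapes
$$\frac Dn\qquad\text{and}\qquad\frac Dn\Big[13+6\log\frac nD+8\sqrt{2+\log\frac nD}\Big].$$
Both are nondecreasing and concave on $[1,n]$. Corollary 3.1 and Theorem 4.1(c) therefore apply to every way of calibrating them. On regular partitions, no calibration improves on AIC in the worst case. On nested collections, none removes the factor $\sqrt{\log(1/\rho)}$.

## 5. Proofs

### 5.1. Notations and technical tools

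We work with the unnormalized quantities
$$H_m=H(p,p_m),\quad K_m=K(p,p_m),\quad V_m=D_m/8,\quad R_m=H_m+V_m,$$
$$\hat H_m=n\,\ell(m),\qquad G_m=n\{\gamma_n(\hat f_m)-\gamma_n(f_0)\}.$$

**Lemma 5.1.** *Assume (A1).*

*(i) There is a random variable $Z\ge0$, with $\mathbb EZ\le C(\rho)$, such that $\hat H_m\ge\rho^2D_m/4-Z$ for all $m\in\mathcal M$.*

*(ii) Assume also (A2), and let $\delta\in(0,1/2]$. There is a random variable $Z\ge0$, with $\mathbb EZ\le C(\rho,\Gamma,\delta)$, such that for all $m\in\mathcal M$,*
$$|\hat H_m-R_m|\le\delta R_m+Z,\qquad|G_m-(K_m-4V_m)|\le\delta R_m+Z.$$

We also use three elementary facts.

*Refinements.* The function $\sqrt H$ is a distance. If $m'$ refines $m$, then
$$K_m=K_{m'}+K(p_{m'},p_m),\qquad H_{m'}\le2H_m.\tag{5.1}$$
The first relation is the Pythagorean identity. For the second, which is familiar for histograms (Birgé and Rozenholc, 2006), let $X\ge0$ have mean $q$. Since $\mathbb E\sqrt X\le\sqrt q$, we have for every constant $c$
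$$\mathbb E(\sqrt X-\sqrt q)^2=2q-2\sqrt q\,\mathbb E\sqrt X\le2\operatorname{Var}(\sqrt X)\le2\,\mathbb E(\sqrt X-c)^2.$$
Apply this to $p_i$ and to $1-p_i$, with $i$ uniform on a cell of $m'$.

*Slivers.* Let $b\to\infty$. Suppose that a cell has $n_1=O(b)$ points with $p_i=w$, which we call the *sliver*, and $n_2$ points with $p_i=w'$, where $n_2/b\to\infty$. Its contributions to $H_m$ and $K_m$ are
$$n_1h^2(w,w')+o(b)\qquad\text{and}\qquad n_1\mathrm{kl}(w,w')+o(b).\tag{5.2}$$
Indeed, the cell mean is $w'+O(n_1/n_2)$, so the $n_2$ other points contribute $O(n_1^2/n_2)=o(b)$.

*Reduction for upper bounds.* Let $\mathrm{pen}(m)=\lambda D_m/n$ and $a=8\lambda-4$. By Lemma 5.1(ii), for every $m\in\mathcal M$,
$$K_{\hat m}+aV_{\hat m}\le K_m+aV_m+e_m,\qquad e_m=\delta(R_{\hat m}+R_m)+2Z.\tag{5.3}$$
To show that the oracle constant is at most $C_0$, it suffices to prove that
$$R_{\hat m}\le C_0R_m+C_1e_m\tag{5.4}$$
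for a minimizer $m$ of $R_m$, with $C_1$ independent of $\delta$, $n$, $f_0$ and $\mathcal M$. Indeed, $\hat H_{\hat m}\le(1+\delta)R_{\hat m}+Z$ and $(1-\delta)\min R_m\le\min\hat H_m+Z$. Choosing $\delta$ small and taking expectations gives (2.1).

### 5.2. Proof of Theorem 3.1

The coordinates of $p$ and $p_m$ lie in $[\rho,1-\rho]$, so $\kappa_-H_m\le K_m\le\kappa_+H_m$ for all $m$. Hence (5.3) yields
$$\min(\kappa_-,a)R_{\hat m}\le\max(\kappa_+,a)R_m+e_m,$$
which is (5.4). For AIC, $a=4\in[\kappa_-,\kappa_+]$. ∎

### 5.3. Proof of Theorem 3.2

We build two grids of almost the same dimension, each of which narrowly misses one jump. The smaller grid has a slightly better likelihood, and a Hellinger loss almost $Q$ times as large. The main work is to show that no other regular grid offers a way out.

**Step 1: the construction.** Choose levels in $[\rho,1-\rho]$ with $u\neq v$, $v\ne v'$ and $v'\ne u'$. Put
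$$\alpha_+=\mathrm{kl}(u,v),\quad\beta_+=h^2(u,v),\quad\alpha_-=\mathrm{kl}(u',v'),\quad\beta_-=h^2(u',v').$$
By continuity, the levels can be chosen with $\alpha_\pm/\beta_\pm$ arbitrarily close to $\kappa_\pm$. Taking $k/j$ slightly below $\alpha_+/\alpha_-$, we find coprime positive integers $j,k$ such that
$$k\alpha_-<j\alpha_+,\qquad\frac{k\beta_-}{j\beta_+}>Q-\varepsilon.\tag{5.5}$$

Fix a prime $N$ and integers $0<a_1<a_2<a_3<N$. Set
$$B=\lfloor n^{3/10}\rfloor,\qquad b=\frac{n}{NB^2}\asymp n^{2/5},$$
and let $f_0=f_{t^{(n)}}$, where $t^{(n)}$ has coordinates
$$t_1=\frac{a_1}N+\frac j{NB},\qquad t_2=\frac{a_2}N,\qquad t_3=\frac{a_3}N+\frac k{N(B+1)}.$$
We shall prove that
$$\liminf_{n\to\infty}C_n(f_{t^{(n)}})\ge\frac{k\beta_-}{j\beta_+}.\tag{5.6}$$
Below, $n$ is large and we write $H_D$ for $H_{m_D}$, and similarly for the other quantities. All $O$ and $o$ terms are uniform in $D$.

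**Step 2: the grids with small risk.** Fix a constant $M$, and suppose that $R_D\le Mb$. We claim that
$$D=Nr(B+\theta),\qquad r\text{ a positive integer},\quad\theta=O(1).\tag{5.7}$$

Consider a jump $t_s$ between levels $w\ne w'$. Let $\Delta$ be the minimum of $1/(2N)$ and the distance from $t_s$ to $D^{-1}\mathbb Z$. One cell contains at least $n\Delta-2$ points at each of the two levels. Since $h^2(w,q)+h^2(w',q)\ge h^2(w,w')/2$ for every $q$,
$$Mb\ge H_D\ge(n\Delta-2)\,h^2(w,w')/2.$$
Thus each jump is within $O(b/n)=O(B^{-2})$ of the grid. Write $\|\cdot\|$ for the distance to $\mathbb Z$. As $D\le8Mb=o(B^2)$, we obtain
$$\|Dt_s\|=O(D/B^2)=o(1),\qquad s=1,2,3.$$

For $s=2$, this forces $N$ to divide $D$, say $D=Nd$. For $s=1$ and $s=3$, it then gives
$$\|dj/B\|=O(d/B^2),\qquad\|dk/(B+1)\|=O(d/B^2).$$
In the second relation, $B+1$ may be replaced by $B$, at the cost of another $O(d/B^2)$. Since $j$ and $k$ are coprime, Bézout's identity gives $\|d/B\|=O(d/B^2)$.

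Let $r$ be an integer nearest to $d/B$, so that $|d-rB|=O(d/B)$. For large $B$, this is impossible if $r=0$. Hence $r\ge1$ and $\theta=(d-rB)/r$ is bounded, which proves (5.7).

**Step 3: the biases of these grids.** Let $D=O(b)$ be a multiple of $N$ of the form (5.7). Its grid contains $t_2$ and the points
$$g_1=\frac{a_1}N+\frac j{N(B+\theta)},\qquad g_3=\frac{a_3}N+\frac k{N(B+\theta)},$$
which satisfy
$$n(t_1-g_1)=j\theta b+o(b),\qquad n(g_3-t_3)=k(1-\theta)b+o(b).$$
The cell sizes are at least of order $n^{3/5}$, which is much larger than $b$, and each cell contains at most one jump.

If $\theta\ge0$, the cell that starts at $g_1$ has a sliver at level $u$ and is otherwise at level $v$. If $\theta\le1$, the cell that ends at $g_3$ has a sliver at level $u'$ and is otherwise at level $v'$. Cells without a jump have no bias. By (5.2),
$$H_D\ge(1-\theta)k\beta_-b-o(b)\qquad\text{if }\theta\le1,\tag{5.8}$$
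$$K_D\ge\{\theta j\alpha_++(1-\theta)k\alpha_-\}\,b-o(b)\qquad\text{if }\theta\ge0.\tag{5.9}$$
For $\theta>1$, inequality (5.9) holds because its second term is negative. In the same way,
$$K_D=k\alpha_-b+o(b)\ \text{ if }\theta=0,\qquad H_D=j\beta_+b+o(b)\ \text{ if }\theta=1.\tag{5.10}$$

Take $D=N(B+1)$, so that $\theta=1$. We have $D\le\sqrt n$ and $D\log^2n=o(b)$. Lemma 5.1(ii), with $\delta$ arbitrarily small, gives $\mathbb E\hat H_D=j\beta_+b+o(b)$. Consequently
$$n\Lambda_n(f_0)\le j\beta_+b+o(b).\tag{5.11}$$

**Step 4: every record has a large loss.** Fix $\tau\in(0,1/2)$, and let $\delta\in(0,\tau)$ be chosen below. Apply Lemma 5.1(i) to all regular partitions, and Lemma 5.1(ii) to those with $D\le\sqrt n$. By Markov's inequality, both variables $Z$ are at most $\sqrt b$ with probability tending to one. We work on this event.

Let $D$ be a record with $\hat H_D\le k\beta_-b$. Part (i) gives $D=O(b)$, so $D\le\sqrt n$. Part (ii) then gives $R_D\le Mb$, with $M$ independent of $\delta$. Hence $D$ has the form (5.7).

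Suppose that $\theta>\tau$, and compare $D$ with $D'=NrB<D$. We have $D-D'=O(r)=o(b)$. Also $R_{D'}=O(b)$, by (5.10). Lemma 5.1(ii), (5.9) and (5.10) yield
$$G_D-G_{D'}\ge\tau(j\alpha_+-k\alpha_-)b-\delta(R_D+R_{D'})-o(b).$$
By (5.5), this is positive if $\delta$ is small enough and $n$ is large. This contradicts the fact that $D$ is a record.

Therefore $\theta\le\tau$, and (5.8) gives
$$\hat H_D\ge(1-\delta)(1-\tau)k\beta_-b-o(b)\ge(1-2\tau)k\beta_-b.$$
So $n\ell_{\rm rec}\ge(1-2\tau)k\beta_-b$ with probability tending to one. Since $\tau$ is arbitrary, this and (5.11) prove (5.6). Part (a) follows from (5.5).

**Step 5: a fixed function.** Let $U_n$ be the interior of $\{t\in\Theta:C_n(f_t)>Q-\varepsilon\}$. The number $C_n(f_t)$ depends on $t$ only through the integers $\lfloor nt_s\rfloor$. By (5.5) and (5.6), for large $n$ the set $U_n$ contains an open cube of side $1/n$ whose closure contains $t^{(n)}$.

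Now $t^{(n)}\to(a_1,a_2,a_3)/N$. These limit points are dense in $\Theta$, and the levels do not depend on them. Hence $\bigcup_{n\ge n_0}U_n$ is open and dense in $\Theta$ for every $n_0$. By Baire's theorem, the intersection over $n_0$ is a dense $G_\delta$. This proves (b). ∎

### 5.4. Proof of Proposition 3.1

For densities $q,q'$, put $\psi(q,q')=(\sqrt{q'}-\sqrt q)/(\sqrt{q'}+\sqrt q)$, with $0/0=0$. Baraud and Birgé (2018, Proposition 3) show that, for every probability $P$,
$$\int\psi(q,q')\,dP\le4h^2(P,q)-\tfrac38h^2(P,q'),\qquad\int\psi^2(q,q')\,dP\le3\sqrt2\,\{h^2(P,q)+h^2(P,q')\}.$$
Let $\psi_i$ be this function for the Bernoulli densities with parameters $\hat p_{m,i}$ and $\hat p_{m',i}$. Set $\Psi(m,m')=\sum_i\psi_i(Y_i)$, which is antisymmetric in $(m,m')$.

Write $\psi_i(Y_i)=p_i\psi_i(1)+(1-p_i)\psi_i(0)+(Y_i-p_i)c_i$, where $c_i=\psi_i(1)-\psi_i(0)$. The vector $c$ is constant on each cell $J$ of the common refinement of $m$ and $m'$. The two inequalities and Cauchy–Schwarz give
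$$\Psi(m,m')\le4\hat H_m-\tfrac38\hat H_{m'}+\big\{3\sqrt2\,(\hat H_m+\hat H_{m'})X_{m,m'}\big\}^{1/2},$$
where
$$X_{m,m'}=\sum_J\frac{\big(\sum_{i\in J}(Y_i-p_i)\big)^2}{\sum_{i\in J}p_i(1-p_i)}.$$
This sum has at most $D_m+D_{m'}$ independent terms. Each has mean one and, by Hoeffding's inequality, exceeds $x$ with probability at most $2e^{-\rho x}$. Bernstein's inequality and a union bound over the pairs, as for (6.1) below, give $X_{m,m'}\le2(D_m+D_{m'})+Z$ with $\mathbb EZ\le C(\rho)$. Using $xy\le x^2/8+2y^2$, we obtain
$$\Psi(m,m')\le5\hat H_m-\tfrac14\hat H_{m'}+17(D_m+D_{m'})+9Z.$$

Let $\hat m$ minimize $\mathrm{crit}(m)=17D_m+\max_{m'}\{\Psi(m,m')-17D_{m'}\}$. By the last inequality and antisymmetry, for every $m$,
$$\tfrac14\hat H_{\hat m}-5\hat H_m-34D_m-9Z\le\mathrm{crit}(\hat m)\le\mathrm{crit}(m)\le5\hat H_m+34D_m+9Z.$$
Finally, Lemma 5.1(ii) with $\delta=1/2$ gives $D_m\le16(\hat H_m+Z')$, where $\mathbb EZ'\le C(\rho,\Gamma)$. The result follows. ∎

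### 5.5. Proof of Theorem 4.1

**Upper bounds.** Let $m$ minimize $R_m$. If $\hat m$ refines $m$, then (5.3) gives $aV_{\hat m}\le\kappa_+H_m+aV_m+e_m$. By (5.1),
$$R_{\hat m}\le2H_m+V_m+\frac{\kappa_+}aH_m+\frac{e_m}a.\tag{5.12}$$

If $m$ refines $\hat m$, then (5.1) and (5.3) give
$$\kappa_-H(p_m,p_{\hat m})\le K_{\hat m}-K_m\le a(V_m-V_{\hat m})+e_m.$$
For $s>0$, the triangle inequality gives $H_{\hat m}\le(1+s)H_m+(1+1/s)H(p_m,p_{\hat m})$. Provided that $(1+1/s)a\ge\kappa_-$, it follows that
$$R_{\hat m}\le(1+s)H_m+\Big(1+\frac1s\Big)\frac{aV_m+e_m}{\kappa_-}.\tag{5.13}$$
With $s=a/\kappa_-$ the proviso holds, and the right side equals $(1+a/\kappa_-)(R_m+e_m/a)$. Together with (5.12), this proves the upper bound in (a). The choice $a=\sqrt{\kappa_+\kappa_-}$ gives the upper bound in (b).

For (c), let $a$ be the point of $[\kappa_-,\kappa_+]$ nearest to $\sqrt{\kappa_+\kappa_-H_m/V_m}$. Then
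$$\max\Big(\frac{aV_m}{\kappa_-},\frac{\kappa_+H_m}{a}\Big)\le\max\big(\sqrt{QH_mV_m},\,H_m,\,V_m\big)\le SR_m.$$
Use (5.12), and (5.13) with $s=\sqrt S$. Since $2+S\le(1+\sqrt S)^2$, we obtain (5.4) with $C_0=(1+\sqrt S)^2$. The constant $C_1$ is uniform because $a\ge2$.

**Lower bounds.** Take levels as in Section 5.3, with $\kappa_\pm'=\alpha_\pm/\beta_\pm$ close to $\kappa_\pm$. Let $b=n^{2/5}$, and fix positive numbers $x,y,z,w$.

Split the design into two halves $I_+$ and $I_-$. Let $A_+$ consist of the first $\lfloor xb/\beta_+\rfloor$ points of $I_+$, and $A_-$ of the first $\lfloor yb/\beta_-\rfloor$ points of $I_-$. Define three nested partitions:

- $m^0=\{I_+,I_-\}$;
- $m^1$ keeps $I_+$, isolates $A_-$, and cuts $I_-\setminus A_-$ into $\lfloor8zb\rfloor$ nearly equal intervals;
- $m^2$ also isolates $A_+$, and cuts $I_+\setminus A_+$ into $\lfloor8wb\rfloor$ nearly equal intervals.

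They satisfy (A2) for large $n$. Let $p$ equal $u$ on $A_+$, $v$ on $I_+\setminus A_+$, $u'$ on $A_-$ and $v'$ on $I_-\setminus A_-$. By (5.2) and Lemma 5.1(ii), we have the following limits in $L^1$.

| | $V_m/b$ | $\hat H_m/b$ | $G_m/b$ |
|---|---|---|---|
| $m^0$ | $0$ | $x+y$ | $\kappa'_+x+\kappa'_-y$ |
| $m^1$ | $z$ | $x+z$ | $\kappa_+'x-4z$ |
| $m^2$ | $z+w$ | $z+w$ | $-4(z+w)$ |

Since $b\to\infty$, the remainder in (2.1) plays no role below.

*Concave penalties.* Take $x=z=1$ and $y=w=t$, where $t^2<\kappa'_+/\kappa'_-$. Write $D_{m^1}=\omega_nD_{m^0}+(1-\omega_n)D_{m^2}$, so that $\omega_n\to t/(1+t)$. The table shows that, in probability,
$$\frac{G_{m^1}-\omega_nG_{m^0}-(1-\omega_n)G_{m^2}}{b}\longrightarrow\frac{\kappa_+'-\kappa'_-t^2}{1+t}>0.$$
A concave penalty satisfies $\mathrm{pen}(m^1)\ge\omega_n\mathrm{pen}(m^0)+(1-\omega_n)\mathrm{pen}(m^2)$. With probability tending to one, no such penalty selects $m^1$. The limiting loss is $2$ for $m^1$, and $1+t$ for the other two partitions. The oracle constant is therefore at least $(1+t)/2$. As $t$ can be taken arbitrarily close to $\sqrt Q$, this proves the lower bound in (c).

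*Deterministic penalties.* Take $x=1/t$, $y=t$ and $z=w=1/2$, and keep only the collection $\{m^0,m^2\}$. We consider two true functions for this same collection.

- In case I, the value on $A_-$ is changed to $v'$. The limiting losses of $m^0$ and $m^2$ are $1/t$ and $1$, and $(G_{m^0}-G_{m^2})/b\to4+\kappa'_+/t$.
- In case II, the value on $A_+$ is changed to $v$. The limiting losses are $t$ and $1$, and $(G_{m^0}-G_{m^2})/b\to4+\kappa'_-t$.

The number $\Delta_n=n\{\mathrm{pen}(m^2)-\mathrm{pen}(m^0)\}/b$ is the same in both cases. Let $t^2<\kappa_+'/\kappa_-'$, and choose $\sigma$ with $\kappa_-'t<\sigma<\kappa_+'/t$.

For those $n$ with $\Delta_n\le4+\sigma$, take case I, in which $m^2$ is selected with probability tending to one. For the other $n$, take case II, in which $m^0$ is selected with probability tending to one. Either way the ratio of the risks is at least $t-o(1)$. This proves the lower bound in (b).

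For the penalty $\lambda D_m/n$, we have $\Delta_n\to4+a$. Case I gives the ratio $t$ for every $t<\kappa'_+/a$, and case II gives it for every $t<a/\kappa_-'$. This proves the lower bound in (a). ∎

### 5.6. Proof of Proposition 4.1

Here $a=4$. Let $m$ minimize $R_m$. If $m$ refines $\hat m$, then (5.13) with $s=4/\kappa_-$ gives (5.4) with $C_0\le3$.

Otherwise, let $m'$ be the dyadic partition with $D_{m'}=D_{\hat m}/2$. It refines $m$ or equals $m$. By (5.3), applied with $m'$, and by (5.1),
$$2V_{\hat m}\le K(p_{\hat m},p_{m'})+e_{m'}.$$
Each cell of $\hat m$ contains at least a third of the points of its parent in $m'$, so the last assertion of Lemma 2.1 applies to every coordinate. By convexity of $h^2$ in its first argument, and by (5.1),
$$K(p_{\hat m},p_{m'})\le5H(p_{\hat m},p_{m'})\le5H_{m'}\le10H_m.$$
Since $H_{\hat m}\le2H_m$, we get $R_{\hat m}\le7H_m+e_{m'}/2$. Finally $R_{m'}\le2R_m+R_{\hat m}$, so $e_{m'}\le2e_m$. This gives (5.4) with $C_0=7$. ∎

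## 6. Appendix

### 6.1. Proof of Lemma 2.1

Both divergences have the form $v\,\varphi(u/v)+(1-v)\,\varphi((1-u)/(1-v))$. Here $\varphi(r)=r\log r-r+1$ for $\mathrm{kl}$, and $\varphi(r)=(\sqrt r-1)^2/2$ for $h^2$. Taylor's formula in the variable $\sqrt r$ shows that the ratio of these two functions is
$$g(r)=8\int_0^1(1-s)\big\{1+\log\big(1+s(\sqrt r-1)\big)\big\}\,ds.$$
Thus $g$ is increasing, with $g(0)=2$, $g(1)=4$, and $g(r)\le4+2\log r$ for $r\ge1$. Also $g(3)=(3\log3-2)/(2-\sqrt3)<5$. All the stated inequalities follow, those involving the value $4$ by letting $u\to v$.

For fixed $u\in(0,1)$, as $\rho\to0$,
$$\frac{\mathrm{kl}(u,\rho)}{h^2(u,\rho)\log(1/\rho)}\to1+\sqrt{1-u},\qquad\frac{\mathrm{kl}(\rho,u)}{h^2(\rho,u)}\to\frac{-\log(1-u)}{1-\sqrt{1-u}}.$$
Both limits tend to $2$ as $u\to0$. With the inequalities, this gives the asymptotic statements. ∎

### 6.2. Proof of Lemma 5.1

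As in Castellan (1999) and Kwemou et al. (2015), we reduce the problem to a chi-square statistic. The letter $C$ denotes constants depending only on $\rho$. Let $\eta\in(0,\rho/2)$. For an interval $J$, let $q_J$ and $\hat q_J$ be the means of $p$ and $Y$ on $J$. Set
$$\chi_m=\sum_{J\in m}\frac{|J|(\hat q_J-q_J)^2}{q_J(1-q_J)},\qquad\xi_m=\sum_{i=1}^n(Y_i-p_i)\{f_m(x_i)-f_0(x_i)\}.$$

**Concentration.** The terms of $\chi_m$ are independent. By Hoeffding's inequality, each exceeds $x$ with probability at most $2e^{-\rho x}$. Moreover, (A1) implies $\sum_i\{f_m(x_i)-f_0(x_i)\}^2\le CH_m$. By the inequalities of Bernstein and Hoeffding, with probability at least $1-4e^{-x}$,
$$|\chi_m-\mathbb E\chi_m|\le C(\sqrt{D_mx}+x),\qquad|\xi_m|\le C\sqrt{H_mx}.$$
Take $x=\eta^2D_m+s$, with $s>0$. The right sides are then at most $C(\eta D_m+s/\eta)$ and $C(\eta R_m+s/\eta)$. As there is at most one partition of each dimension, the total failure probability is at most $4e^{-s}\sum_{D\ge1}e^{-\eta^2D}$. Integrating in $s$, we find $Z_0\ge0$, with $\mathbb EZ_0\le C(\rho,\eta)$, such that for all $m$,
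$$|\chi_m-\mathbb E\chi_m|\le C\eta D_m+Z_0,\qquad|\xi_m|\le C\eta R_m+Z_0.\tag{6.1}$$
We also have
$$\mathbb E\chi_m=\sum_{J\in m}\frac{\sum_{i\in J}p_i(1-p_i)}{|J|q_J(1-q_J)}=D_m-\sum_{J\in m}\frac{\sum_{i\in J}(p_i-q_J)^2}{|J|q_J(1-q_J)}.\tag{6.2}$$

**Proof of (i).** Since $h^2(u,v)\ge(u-v)^2/2$,
$$\hat H_m\ge\frac12\sum_{J\in m}|J|(\hat q_J-q_J)^2\ge\frac\rho4\chi_m.$$
The first expression in (6.2) is at least $2\rho D_m$. It remains to use (6.1) with $C\eta\le\rho$.

**Proof of (ii).** All the quantities in the statement are bounded by $Cn$ in absolute value. We may therefore assume that $n$ exceeds a threshold depending on $(\Gamma,\eta)$, and we may absorb in $Z$ any event of probability at most $1/n$.

Let $\Omega$ be the event that $|\hat q_J-q_J|\le\eta$ for every interval with $|J|\ge\Gamma\log^2n$. For large $n$,
$$\mathbb P(\Omega^c)\le2n^2\exp(-2\eta^2\Gamma\log^2n)\le1/n.$$
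By (A2) and (6.2), $|\mathbb E\chi_m-D_m|\le CH_m/(\Gamma\log^2n)$. For large $n$, (6.1) thus gives
$$|\chi_m-D_m|\le C\eta R_m+Z_0.\tag{6.3}$$
On $\Omega$, Taylor's formula yields
$$|K(\hat p_m,p_m)-\chi_m/2|+|H(p_m,\hat p_m)-\chi_m/8|\le C\eta\chi_m.\tag{6.4}$$
The assertion on $G_m$ now follows from the identity $G_m=K_m-\xi_m-K(\hat p_m,p_m)$, together with (6.1), (6.3) and (6.4), once $\eta$ is small enough.

For $\hat H_m$, expand the squares. The cross term on a cell $J$ is
$$\sum_{i\in J}(\sqrt{p_i}-\sqrt{q_J})(\sqrt{q_J}-\sqrt{\hat q_J})=\frac12\Big(\sqrt{\hat q_J/q_J}-1\Big)\sum_{i\in J}(\sqrt{p_i}-\sqrt{q_J})^2,$$
plus the same expression for the complementary probabilities. Hence, on $\Omega$,
$$|\hat H_m-H_m-H(p_m,\hat p_m)|\le C\eta H_m.$$
Combining this with (6.3) and (6.4), and taking $\eta$ small in terms of $\delta$ and $\rho$, completes the proof. ∎
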